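# Linear-Quadratic Stochastic Differential Games on Random Directed Networks with Local Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Fouque & Ichiba solved linear-quadratic games on random directed chains and trees. In their equilibrium, each player reacts to everybody further down the network. We study the same games when a player observes only the next $r$ generations, so that she must forecast the forecasts of others. As in their model, the random links are not observed, and we take zero initial states. The finite game has a unique Nash equilibrium among all history-dependent strategies. For every $r\ge1$, on the chain and on every regular tree, we prove that the players far enough from the last generation follow an explicit memoryless linear feedback, up to a total mean-square error bounded uniformly in the horizon. In particular, their variances stay bounded. The feedback weights solve a reflected Catalan recurrence. On the chain with $r=1$, the resulting dynamics is the mixed directed chain and mean-field equation of Detering, Fouque & Ichiba, with mixing parameter the real root of $u^3+u^2+u=1$. On the chain, the Catalan equilibrium is recovered as $r\to\infty$.

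## 1 Introduction

A stochastic differential game on a network is specified by whose states enter a player's cost and by whose states she can see. The present paper is about sparse directed networks in which both relations are local.

On a fully connected network, observation matters little. In Carmona, Fouque & Sun [2], a player reverts to the population mean, which becomes deterministic as the population grows.

On a sparse network the situation is different. Detering, Fouque & Ichiba [4] introduced directed chain equations, whose linear form is
$$dX^i_t=\big[u\,(X^{i+1}_t-X^i_t)+(1-u)(\mathbb EX^i_t-X^i_t)\big]dt+dW^i_t,\qquad u\in[0,1].\tag{1}$$
In their Remark 2.5 they proposed identifying such equations as Nash equilibria. Feng, Fouque & Ichiba [5, 6] then solved the game in which each player tracks her neighbors, on deterministic and on random directed networks. The equilibrium turned out not to be (1). On the chain, it gives Catalan weights of order $j^{-3/2}$ to all the players ahead, and its variance is bounded, unlike that of (1) with $u=1$. Lacker & Soret [8] found nonlocal equilibria on transitive graphs as well.

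Recent work approximates such equilibria by those of truncated games. See Neuman & Tuschmann [10] under a contraction condition, and Cirant & Redaelli [3] under a smallness condition on the coupling. These results do not treat players who filter the paths of their neighbors.

When the players do so, player $i$ must forecast player $i+1$, who is forecasting somebody hidden from $i$, and so on. This is the infinite regress of Townsend [13]. For linear-quadratic Gaussian games with private signals, Babichenko [1] formulates it as a fixed point problem for impulse-response functions, which is infinite-dimensional.

The objective of this paper is to determine the long-time equilibrium of the one-sided chain and tree games of [6] when each player sees $r$ generations ahead and starts from zero. Theorem 1 shows that, far from the last generation, the regress collapses to $r$ numbers. No smallness condition is imposed, and the strategies are not assumed to be linear, Markovian or symmetric. On the chain with $r=1$, the game produces (1) with $u=0.5436\ldots$, although the costs contain no mean-field term. This answers the question of [4] for the linear equation with this value of $u$. It also shows that bounded variance does not require long-range observation.

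The proof has two main ingredients. The first is a time reversal of the kind behind Burke's theorem; see O'Connell & Yor [11] for Brownian queues, and Tory & Pickard [12] for related Markov properties of unilateral Gaussian lattice fields. The second is Föllmer's bound of relative entropy by drift energy [7, 9]. We combine them with the players' optimality conditions to build a Lyapunov function along the network.

The paper is organized as follows. Section 2 defines the game, constructs its equilibrium, and solves the stationary problem. Section 3 proves the main theorem and discusses the cases $r=1$ and $r\to\infty$. We conclude in Section 4, and Appendix A contains two technical proofs.

## 2 Random Directed Tree Game with Local Observation

### 2.1 Setup and Assumptions

The players are the vertices of a tree with generations $1,\dots,N$. Every player outside the last generation has $M\ge1$ children, so $M=1$ is the directed chain. The states satisfy
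$$dX^v_t=\alpha^v_t\,dt+\sigma\,dW^v_t,\qquad X^v_0=0,\qquad 0\le t\le T,$$
with $\sigma>0$ and independent standard Brownian motions $W^v$.

Each link from a player to a child is present with probability $p\in(0,1]$, independently of everything else. Let $\Delta^v_t$ be the average state of the children linked to $v$, minus $X^v_t$, and put $\Delta^v_t=0$ if there is no such child. For constants $\varepsilon>0$ and $c\ge0$, player $v$ minimizes
$$\mathbb E\Big[\int_0^T\Big(\frac12(\alpha^v_t)^2+\frac\varepsilon2(\Delta^v_t)^2\Big)dt+\frac c2(\Delta^v_T)^2\Big].$$
As in [6], strategies do not depend on the links.

Fix $r\ge1$. A *strategy* of $v$ is any nonanticipative measurable function of $W^v$ and of the paths of her descendants within $r$ generations, with $\mathbb E\int_0^T(\alpha^v_t)^2dt<\infty$. This includes every feedback on her own path and those paths for which her state equation has a strong solution.

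Write $\bar X^{v,j}$ for the average state of the descendants $j$ generations below $v$, and let $\bar p=1-(1-p)^M$. Outside the last generation, averaging $(\Delta^v)^2$ over the links gives $\bar p\,(\bar X^{v,1}-X^v)^2$ plus a term that $v$ cannot influence. After rescaling time and space and renaming $c$, we may assume $\sigma=\bar p\varepsilon=1$. The cost then becomes
$$\frac12\,\mathbb E\Big[\int_0^T(\alpha^v_t)^2dt+\int_{[0,T]}(\bar X^{v,1}_t-X^v_t)^2\,\nu(dt)\Big],\tag{2}$$
where $\nu$ is Lebesgue measure plus an atom of mass $c$ at $T$.

Throughout, $\rho=M^{-1/2}$, and $C$ denotes constants depending only on $(M,r,c)$. Superscripts are indices. We write $\|Z\|_\tau^2=\mathbb E\int_0^\tau|Z_t|^2dt$.

### 2.2 Nash Equilibrium

Fix a player $v$ in generation $n$. For $n\le i\le N$, let $X^i,\alpha^i,W^i$ be $\rho^{\,i-n}$ times the sums of the states, controls and noises over generation $i$ of the subtree of $v$. The $W^i$ are independent standard Brownian motions. Put
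$$\mathcal Y^i_t=\sigma(X^{i+1}_u,\dots,X^{i+r}_u:u\le t),\qquad \mathcal F^i_t=\mathcal Y^i_t\vee\sigma(W^i_u:u\le t),$$
omitting indices beyond $N$ for the moment. Let $\phi$ solve the Riccati equation $\dot\phi=\phi^2-1$ with $\phi_T=c$. By comparison, $\tanh(T-t)\le\phi_t\le\max(1,c)$.

**Proposition 1.** *The game has a unique Nash equilibrium, up to null sets. Its states and controls are Wiener integrals of the noises. Moreover, $\alpha^N=0$, and for $i<N$,*
$$\alpha^i_t=\mathbb E\Big[\int_{[t,T]}(\rho X^{i+1}_u-X^i_u)\,\nu(du)\,\Big|\,\mathcal F^i_t\Big]
=-\phi_tX^i_t+\rho\,\mathbb E\Big[\int_{[t,T]}e^{-\int_t^u\phi}X^{i+1}_u\,\nu(du)\,\Big|\,\mathcal Y^i_t\Big].\tag{3}$$

*Proof.* A player cannot affect her descendants, so we use backward induction on generations. The last generation chooses zero.

Given the descendants, (2) is strictly convex and coercive. Its unique minimizer is characterized by the first equality in (3), with target $\bar X^{v,1}$ and the filtration of $v$. The second expression has the drift and the terminal value required by the first, so it is the minimizer. The noise $W^v$ can be dropped from the conditioning because it is independent of the descendants. Gaussian conditional expectations are linear, so the state and control of $v$ are again Wiener integrals.

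It remains to pass to generation sums. The subtrees of the children of $v$ are given by the same linear map of their noises, so (3) for $i>n$ follows from the induction hypothesis by summation. By symmetry, the differences between individual states and their generation averages are uncorrelated with all the generation sums, hence independent of them. They can therefore be dropped from the conditioning, which gives (3) for $i=n$. ∎

We extend the sequence to all $i\in\mathbb Z$ using further independent Brownian motions. For $i>N$, put $\alpha^i=0$ and $X^i=W^i$. For $i<n$, define $X^i$ recursively by (3). Then (3) holds for every $i<N$, and $\mathcal F^i$ is the filtration of $\mathbf X^i=(X^i,\dots,X^{i+r})$.

Let $b_i=\sup_{t\le T}(\mathbb E|X^i_t|^2)^{1/2}$. We have $\int_{[t,T]}e^{-\int_t^u\phi}\nu(du)=\phi_t$ and $e^{-\int_u^t\phi}\le2e^{-(t-u)}$. Hence (3) gives $b_i\le\sqrt2+\rho(1-e^{-\int_0^T\phi})b_{i+1}$ for $i<N$, and so, for all $i$,
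$$b_i\le Ce^{CT},\qquad\text{and}\qquad b_i\le C+\sqrt T\rho^{(N-i)^+}\ \text{ if }M\ge2.\tag{4}$$
Also, $\mathbb E|\alpha^i_t|^2\le C(b_i^2+b_{i+1}^2)$.

### 2.3 Stationary Solution and Reflected Catalan Recurrence

The Catalan weights of [5, 6] are defined by $\sum_{j\ge1}q_jz^j=1-\sqrt{1-z}$. They satisfy $\sum_jq_j=1$, $q_j\asymp j^{-3/2}$, and $2q_j=\mathbf 1_{j=1}+\sum_{0<m<j}q_mq_{j-m}$. For observation depth $r$, we replace this recurrence by
$$2w_j=\rho\,\mathbf 1_{j=1}+\sum_{m=1}^rw_m\big(w_{j-m}+\mathbf 1_{j+m>r}\,w_{j+m}\big),\qquad j\ge1,\tag{5}$$
with $w_j=0$ for $j\le0$. Set
$$s=\sum_{j=1}^rw_j,\qquad\gamma=\sum_{l>r}w_l,\qquad\bar w_l=\sum_{j\ge l}w_j,\qquad\mu_l=\sum_{\substack{1\le m,m'\le r\\m+m'=l}}w_mw_{m'},$$
and define
$$(Kx)^i=x^i-\sum_{m=1}^rw_mx^{i+m},\qquad(K^*x)^i=x^i-\sum_{m=1}^rw_mx^{i-m}.$$

When $s<1$, consider the random walk that makes each of the steps $\pm m$, $1\le m\le r$, with probability $w_m/2$, and is killed otherwise. Start it at $l>r$ and stop it when it enters $\{1,\dots,r\}$. Let $H(l,j)$ be the probability that it stops at $j$, and let $\mathcal G(l,l')$ be half the expected number of its visits to $l'>r$. Dynkin's formula gives, for bounded $x$,
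$$x^l-\sum_{j=1}^rH(l,j)x^j=\sum_{l'>r}\mathcal G(l,l')\big((K+K^*)x\big)^{l'}.\tag{6}$$

**Lemma 1.** *The recurrence (5) has a minimal nonnegative solution, with the following properties.*

*(i) $w_j\ge\rho^jq_j$ for $j\le r$, and $s<1$. If $M=1$, then $1-s\ge c_0r^{-1/2}$ for an absolute constant $c_0>0$.*

*(ii) $w_l=\sum_{l'=r+1}^{2r}\mu_{l'}\mathcal G(l',l)$ for $l>r$, and $\bar w_l\le Cw_l$ for $l\ge1$.*

*(iii) For bounded $x$,*
$$(K^2x)^0-x^0+\rho x^1=\sum_{l>r}w_l\big((K+K^*)x\big)^l.\tag{7}$$
*In particular, taking $x\equiv1$,*
$$s+2\gamma=1-\frac{1-\rho}{1-s}\le1.\tag{8}$$

*Proof.* Given in Appendix A.1. ∎

From now on $w$ is this solution, and $k_j=\rho^{-j}w_j$ for $1\le j\le r$. Identities (6) and (7) also hold for random sequences bounded in $L^2$.

Extend the Brownian motions to negative times, and define the stationary Gaussian field
$$Y_t=\int_{-\infty}^te^{-(t-u)K}dW_u,\qquad\text{so that}\qquad dY_t=-KY_t\,dt+dW_t.$$
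Applying this construction below each vertex of the infinite tree gives a stationary solution of
$$dY^v_t=\Big(\sum_{j=1}^rk_j\bar Y^{v,j}_t-Y^v_t\Big)dt+dW^v_t.\tag{9}$$
Since $K$ and $K^*$ commute, $Y_t$ has covariance $(K+K^*)^{-1}$. Each coordinate therefore has variance
$$V=\frac1{4\pi}\int_{-\pi}^\pi\frac{d\lambda}{1-\sum_{j\le r}w_j\cos j\lambda}.\tag{10}$$

Define an $r\times r$ matrix $A$ by $(Ay)^j=(Ky)^j$ for $1\le j\le r$, where each $y^l$ with $l>r$ is replaced by $\sum_{j'}H(l,j')y^{j'}$. Define $\mathbf A$ on vectors $(y^0,\dots,y^r)$ by adding the row $(\mathbf Ay)^0=(Ky)^0$. Both matrices equal the identity minus a nonnegative matrix with row sums at most $s$. Thus $e^{-tA}$ and $e^{-t\mathbf A}$ decay exponentially. Finally, put
$$\eta(y)=y^r-\sum_{j=1}^rH(r+1,j)y^{j-1},\qquad\beta=\eta(\mathbf 1)>0,\qquad V_\eta=\operatorname{Var}\eta(Y^0_t,\dots,Y^r_t).$$

**Lemma 2.** *Define $J^l$ by $dY^l_t=(K^*Y_t)^l\,dt+dJ^l_t$.*

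*(i) The $J^l$ are independent Brownian motions, and $Y^j_t$ is a function of the increments after time $t$ of $(J^l)_{l\le j}$.*

*(ii) For $l>r$, both $((K+K^*)Y_t)^l$ and $Y^l_t-\sum_jH(l,j)Y^j_t$ are independent of $(Y^j_u:j\le r,\ u\le t)$. Consequently, $(Y^1,\dots,Y^r)$ and $(Y^0,\dots,Y^r)$ are Ornstein–Uhlenbeck processes with drift matrices $-A$ and $-\mathbf A$, driven by standard Brownian motions.*

*(iii) $\beta^2=2(1-s)V_\eta$.*

*Proof.* A centered stationary Gaussian field has an even covariance. Hence $(Y^{-j}_{-t})$ has the same law as $(Y^j_t)$. The noises driving the reflected field are $J^{-j}_{-t}$, which proves (i).

Next, $((K+K^*)Y_t)^l\,dt=dW^l_t-dJ^l_t$. For $l>r$, the increments of both $W^l$ and $J^l$ over $[t,t+h]$ are orthogonal to $(Y^j_u:j\le r,\ u\le t)$. Divide by $h$, let $h\downarrow0$, and use (6). This proves the independence statements in (ii). The last statement of (ii) follows from the innovation theorem: a Brownian motion with square-integrable drift, minus the integral of its conditional drift, is a Brownian motion in the observation filtration.

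By (ii), the spatial shifts of $\eta(Y^0_t,\dots,Y^r_t)$ are uncorrelated, so their spectral density is the constant $V_\eta$. At frequency zero this density equals $\beta^2/(2-2s)$, which proves (iii). ∎

The following proposition summarizes the stationary problem.

**Proposition 2.** *On the infinite tree, start from the stationary solution of (9), with each player observing $r$ generations. Over any interval $[0,T]$, a unilateral deviation lowers a player's expected running cost by at most $\frac12\mathbb E|(KY_0)^0|^2$. Hence (9) is a Nash equilibrium for the long-run average cost.*

*Proof.* As in Proposition 1, it suffices to consider generation sums. The control $\alpha=-(KY)^0$ has drift $(K^2Y)^0$. By (7) and Lemma 2(ii), its drift in the player's filtration is $Y^0-\rho Y^1$. Let a deviation change the state by $x$, where $x_0=0$. Integrating by parts, the cost changes by
$$\mathbb E[\alpha_Tx_T]+\frac12\mathbb E\int_0^T(\dot x_t^2+x_t^2)\,dt\ \ge\ \mathbb E\Big[\alpha_Tx_T+\frac12x_T^2\Big]\ \ge\ -\frac12\mathbb E\alpha_T^2.\qquad∎$$

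## 3 Long-Time Behavior of the Nash Equilibrium

The long-run average game has many equilibria. For example, one may add the same constant to all the states in Proposition 2. So that proposition does not tell us what the players of the finite game do. The main theorem does.

**Theorem 1.** *Let $M\ge1$, $r\ge1$ and $c\ge0$, and consider the unique Nash equilibrium of the normalized game of Section 2.1. There is a constant $C=C(M,r,c)$ such that the following holds for all $N$ and $T$. Let $v$ be at least $C(1+T)^2$ generations above the last one if $M=1$, and at least $C\log(2+T)$ generations above it if $M\ge2$. Then*
$$\mathbb E\int_0^T\Big|\alpha^v_t-\Big(\sum_{j=1}^rk_j\bar X^{v,j}_t-X^v_t\Big)\Big|^2dt\le C.\tag{11}$$
*Moreover, if $Y$ is the stationary solution of (9) driven by the same noises, then*
$$\sup_{t\le T}\mathbb E|X^v_t-Y^v_t|^2+\mathbb E\int_0^T|X^v_t-Y^v_t|^2dt\le C.\tag{12}$$
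*In particular, $\operatorname{Var}(X^v_t)$ is bounded uniformly in $t$, $T$ and $N$, and $T^{-1}\int_0^T\operatorname{Var}(X^v_t)\,dt=V+O(T^{-1/2})$ as $T\to\infty$.*

The integrals in (11) and (12) are not divided by $T$. The proof occupies Sections 3.1–3.4.

### 3.1 Equation for the Deviation

We measure the distance from (9) by three processes:
$$\begin{aligned}
\delta^i_t&=\alpha^i_t+(KX_t)^i,\\
\theta^i_t&=\mathbb E\big[(\alpha^{i+1}_t,\dots,\alpha^{i+r}_t)\,\big|\,\mathcal Y^i_t\big]+A(X^{i+1}_t,\dots,X^{i+r}_t),\\
\zeta^l_t&=\mathbb E\big[(K^*X_t)^l-\alpha^l_t\,\big|\,\mathcal Y^{l-r-1}_t\big].
\end{aligned}$$
By Lemma 2, all three vanish for the stationary field. Estimate (11) says that $\|\delta^n\|_T^2\le C$.

We use the following observation about conditioning. The paths $X^j$, $j\le i$, up to time $t$ are functions of $\mathcal Y^i_t$ and of $(W^j)_{j\le i}$. So for a function of $(W^j)_{j>i}$, conditioning on $\mathcal Y^i_t$ is the same as conditioning on all $X^j_u$ with $j\le i+r$ and $u\le t$.

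In particular, with $\vartheta^i=(\delta^i,\theta^i)$, the innovation theorem gives
$$d\mathbf X^i_t=(-\mathbf A\mathbf X^i_t+\vartheta^i_t)\,dt+d\mathbf B^i_t.\tag{13}$$
Here $\mathbf B^i=(W^i,B^i)$ is an $\mathcal F^i$-Brownian motion, and $B^i$ is adapted to $\mathcal Y^i$.

**Lemma 3.** *Let $i<N$. There is a square-integrable $\mathcal F^i$-martingale $\mathcal M^i$, starting from zero, such that $\delta^i_0=0$ and*
$$d\delta^i_t=\Big(\delta^i_t-\mathbb E\Big[\sum_{l\ge1}w_l\delta^{i+l}_t+\sum_{l>r}w_l\zeta^{i+l}_t\,\Big|\,\mathcal F^i_t\Big]\Big)dt+d\mathcal M^i_t.\tag{14}$$
*Define the nondecreasing function*
$$D_i(\tau)=\sum_{l\ge1}w_l\|\delta^{i+l}-\delta^i\|_\tau^2+\sum_{l>r}w_l\|\zeta^{i+l}-\delta^i\|_\tau^2+(1-s-2\gamma)\|\delta^i\|_\tau^2+\mathbb E|\mathcal M^i_\tau|^2.$$
*Then*
$$D_i(\tau)=\mathbb E|\delta^i_\tau|^2-\|\delta^i\|_\tau^2+\sum_{l\ge1}w_l\|\delta^{i+l}\|_\tau^2+\sum_{l>r}w_l\|\zeta^{i+l}\|_\tau^2.\tag{15}$$
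*Moreover, with $m^i=\delta^i/(1-s)$,*
$$\|\vartheta^i-m^i\mathbf A\mathbf 1\|_\tau^2\le CD_i(\tau).\tag{16}$$

*Proof.* Shift indices so that $i=0$, and let a hat denote conditional expectation given $\mathcal F^0_t$. All series converge by (4). For $l>r$, the observation about conditioning gives
$$\big((K+K^*)\hat X\big)^l=\hat\delta^l+\hat\zeta^l.\tag{17}$$

By (3), the drift of $\alpha^0$ is $X^0-\rho X^1$. The $\mathcal F^0$-drift of $(KX)^0$ is $(K\hat\alpha)^0=(K\hat\delta)^0-(K^2\hat X)^0$. Adding these and using (7) and (17) gives (14). Since the states are centered and start from zero, $\delta^0_0=0$.

Next, compute $\mathbb E|\delta^0_\tau|^2$ from (14). The weights there have total mass $s+2\gamma$. Applying $2x(x-y)=x^2-y^2+(x-y)^2$ to each term gives (15).

For (16), identity (6) gives, for $1\le j\le r$,
$$(Ax)^j=(Kx)^j+\sum_{l>r}a_{jl}\big((K+K^*)x\big)^l,\qquad a_{jl}=\sum_{m=r-j+1}^rw_m\mathcal G(j+m,l).$$
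Since $\mu_{r+1},\dots,\mu_{2r}>0$, Lemma 1(ii) shows that $0\le a_{jl}\le Cw_l$. Apply this identity to $x=\hat X-m^0\mathbf 1$ and use (17). The $j$-th coordinate of $\theta^0-m^0A\mathbf 1$ is then
$$(\hat\delta^j-\delta^0)+\sum_{l>r}a_{jl}\big[(\hat\delta^l-\delta^0)+(\hat\zeta^l-\delta^0)\big].$$
The zeroth coordinate of $\vartheta^0-m^0\mathbf A\mathbf 1$ vanishes, so Jensen's inequality gives (16). ∎

### 3.2 Entropy Inequality

To use (15), we need to bound $\zeta$ by $\delta$ with constant exactly one, because (8) is an equality on the chain. We use two standard facts about the relative entropy $\mathcal H$.

* Let $B$ be a Brownian motion on $[0,\tau]$ in some filtration, let $Z_0$ be measurable at time zero, and let $\xi$ be progressively measurable. Then the law of $(Z_0,B+\int_0^\cdot\xi\,dt)$ has entropy at most $\frac12\|\xi\|_\tau^2$ relative to the law of $(Z_0,B)$. This is Föllmer's bound [7, 9], applied conditionally on $Z_0$. Applying the same measurable map to both laws does not increase the entropy.
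* If $F$ is $P$-integrable and $\mathbb E_Qe^F=1$, then $\mathbb E_PF\le\mathcal H(P|Q)$.

**Lemma 4.** *For all $i$, all $\tau\le T$ and all $a\in\mathbb R$,*
$$\|\theta^{i-1}\|_\tau^2+\|\zeta^{i+r}\|_\tau^2+\frac1{V_\eta}\mathbb E\big[2aX^i_\tau\,\eta(\mathbf X^i_\tau)-a^2|X^i_\tau|^2\big]\le\|\theta^i\|_\tau^2+\|\delta^i\|_\tau^2+C.\tag{18}$$

*Proof.* Let $\xi_0\sim\mathcal N(0,V_\eta)$ be independent of everything else, and let $\mathbf e=(0,\dots,0,1)$. Let $Q$ be the law on $[0,\tau]$ of the solution of $dZ=-\mathbf AZ\,dt+d\mathbf B$ with $Z_0=\xi_0\mathbf e$. Let $P$ be the law of $\mathbf X^i_t+e^{-t}\xi_0\mathbf e$.

By (13), the latter process solves the same equation with the additional drift $\vartheta^i_t+e^{-t}\xi_0(\mathbf A-\mathrm{Id})\mathbf e$. The two terms are orthogonal, so
$$2\mathcal H(P|Q)\le\|\theta^i\|_\tau^2+\|\delta^i\|_\tau^2+C.$$

For a lower bound, we decompose the path from the other end. Given a path $Z$, put $U=(Z^0,\dots,Z^{r-1})$ and
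$$dI=dU+AU\,dt,\qquad dJ=dZ^r-(K^*Z)^r\,dt,\qquad I_0=0,\ J_0=0.$$

First take $Z=(Y^0,\dots,Y^r)$. By Lemma 2(i), $J$ is a Brownian motion on $[0,\tau]$, independent of the whole path $U$ and of $Z_\tau$. By Lemma 2(ii), shifted by one index, $I$ is a Brownian motion independent of $U_0$, and $\eta(Z_\tau)$ is independent of $U$ on $[0,\tau]$. Being jointly Gaussian, $U_0$, $I$, $J$ and $\eta(Z_\tau)$ are mutually independent.

Now $Q$ is this stationary law conditioned on $U_0=0$. So under $Q$ the triple $(I,J,\eta(Z_\tau))$ keeps its law, and $U$ is adapted to $I$.

Let $h=(h',h'')$ be a bounded, simple, nonanticipative functional of $U$ with values in $\mathbb R^r\times\mathbb R$. Set
$$F=\int_0^\tau h'\cdot dI-\int_0^\tau h''\,dJ-\frac12\int_0^\tau|h|^2dt+\frac{2aZ^0_\tau\,\eta(Z_\tau)-a^2|Z^0_\tau|^2}{2V_\eta}.$$
Integrating first over $\eta(Z_\tau)$ shows that $\mathbb E_Qe^F=1$.

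Under $P$, the path $U=(X^i,\dots,X^{i+r-1})$ generates $\mathcal Y^{i-1}$, and the terms of $F$ containing $\xi_0$ have mean zero. Therefore
$$2\mathbb E_PF=\mathbb E\int_0^\tau\big(2h'\cdot\theta^{i-1}+2h''\zeta^{i+r}-|h|^2\big)dt+\frac1{V_\eta}\mathbb E\big[2aX^i_\tau\,\eta(\mathbf X^i_\tau)-a^2|X^i_\tau|^2\big].$$
Letting $h\to(\theta^{i-1},\zeta^{i+r})$ in $\|\cdot\|_\tau$ proves (18). ∎

### 3.3 Lyapunov Function and the Tree Case

Define
$$\Lambda_i(\tau)=\gamma\|\theta^i\|_\tau^2+\sum_{l\ge1}\bar w_l\|\delta^{i+l}\|_\tau^2+\sum_{l>r}\bar w_l\|\zeta^{i+l}\|_\tau^2.$$
Since $\bar w_1=s+\gamma$ and $\bar w_{r+1}=\gamma$, identity (15) can be written as
$$D_i-(\Lambda_i-\Lambda_{i-1})=\mathbb E|\delta^i_\tau|^2-(1-s-\gamma)\|\delta^i\|_\tau^2+\gamma\big(\|\theta^{i-1}\|_\tau^2+\|\zeta^{i+r}\|_\tau^2-\|\theta^i\|_\tau^2\big).$$
By (18) and (8), for $i<N$ we obtain
$$D_i(\tau)\le\Lambda_i(\tau)-\Lambda_{i-1}(\tau)+C+\mathbb E\Psi^i_\tau,\tag{19}$$
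where
$$\Psi^i=|\delta^i|^2-\frac\gamma{V_\eta}\big(2aX^i\eta(\mathbf X^i)-a^2|X^i|^2\big).$$
By (16) and $\bar w_l\le Cw_l$, we also have
$$0\le\Lambda_i(\tau)\le C\big(\|\delta^i\|_\tau^2+D_i(\tau)\big).\tag{20}$$
Finally, $\Lambda_{N-1}(T)\le CT^2$, because it involves only uncontrolled Brownian motions.

*Proof of (11) for $M\ge2$.* Take $a=0$ and $\tau=T$. Here $s+2\gamma<1$, so $\|\delta^i\|_T^2\le CD_i$. By (20), $D_i\ge c_1\Lambda_i$ for some $c_1\in(0,1)$. Then (19) and (4) give
$$c_1\Lambda_i\le D_i\le\Lambda_i-\Lambda_{i-1}+C\big(1+T\rho^{2(N-i)}\big).$$
Thus $\Lambda_{i-1}\le(1-c_1)\Lambda_i+C(1+T\rho^{2(N-i)})$. Iterating from $i=N-1$ gives $\Lambda_i\le C$ once $N-i\ge C\log(2+T)$. For such $i$, the same inequality bounds $D_i$, and hence $\|\delta^i\|_T^2$. ∎

### 3.4 The Chain Case

Now let $M=1$, so that $s+2\gamma=1$. Then $D_i$ controls only differences, and it does not directly detect a slow common motion of the players. The next lemma excludes such a motion. Its idea is that a large random common motion would have to be known both to player $i$ and to the players hidden from her.

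**Lemma 5.** *If $i+r<N$ and $\tau\le T$, then $\|\delta^i\|_\tau^2\le C\exp\big(C(D_i(\tau)+D_{i+r}(\tau))\big)$.*

*Proof.* Given in Appendix A.2. ∎

*Proof of (11) for $M=1$.* Put $g^i=X^{i+1}-X^i$ and
$$n_i(t)=\mathbb E\big[|\alpha^i_t|^2+|g^i_t|^2\big],\qquad R_i(\tau)=\mathbb E\int_\tau^T|\alpha^i_t|^2dt+\mathbb E\int_{[\tau,T]}|g^i_t|^2\,\nu(dt).$$

*Step 1: the terminal term telescopes.* Take $a=\beta$. Up to linear combinations of the gaps $g^i,\dots,g^{i+r-1}$, we have $\delta^i=\alpha^i+(1-s)X^i$ and $\eta(\mathbf X^i)=\beta X^i$. By (8) and Lemma 2(iii),
$$\gamma\beta^2/V_\eta=(1-s)^2.$$
So the terms in $|X^i|^2$ cancel in $\Psi^i$. What remains is $2(1-s)X^i\alpha^i$, a linear combination of the products $X^ig^{i+j}$ with $0\le j<r$, and a quadratic form in $\alpha^i$ and the gaps.

Up to a quadratic form in the gaps, $2X^ig^{i+j}$ equals $|X^{i+j+1}|^2-|X^{i+j}|^2$. Also, $|g^{i+j}|^2=|g^i|^2+\sum_{m=1}^j(|g^{i+m}|^2-|g^{i+m-1}|^2)$. Hence there is a quadratic form $\mathcal Q$ on $\mathbb R^r$, depending only on $r$, such that
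$$\Psi^i\le2(1-s)X^i\alpha^i+C\big(|\alpha^i|^2+|g^i|^2\big)+\mathcal Q(X^{i+1},\dots,X^{i+r})-\mathcal Q(X^i,\dots,X^{i+r-1}).$$

By (3), $\alpha^i$ has drift $-g^i$, terminal value $cg^i_T$, and covariation $-\phi_t\,dt$ with $W^i$. Itô's formula for $X^i\alpha^i$ therefore gives
$$2\mathbb E[X^i_\tau\alpha^i_\tau]=\mathbb E\int_{[\tau,T]}\big(|X^{i+1}|^2-|X^i|^2-|g^i|^2\big)d\nu-2\mathbb E\int_\tau^T|\alpha^i|^2dt+2\int_\tau^T\phi\,dt.$$
Define
$$\tilde\Lambda_i(\tau)=\Lambda_i(\tau)+\mathbb E\mathcal Q(X^{i+1}_\tau,\dots,X^{i+r}_\tau)+(1-s)\,\mathbb E\int_{[\tau,T]}|X^{i+1}|^2d\nu.$$
Then (19) becomes
$$D_i(\tau)+(1-s)R_i(\tau)\le\tilde\Lambda_i(\tau)-\tilde\Lambda_{i-1}(\tau)+C(1+T-\tau)+Cn_i(\tau).\tag{21}$$

*Step 2: averaging over $\tau$ absorbs $n_i$.* By Jensen's inequality, the drift in (14) has squared norm at most $D_i(\tau)$ on $[0,\tau]$. By (13), the process $Z=\mathbf X^i-m^i\mathbf 1$ satisfies
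$$dZ=\big(-\mathbf AZ+\vartheta^i-m^i\mathbf A\mathbf 1\big)dt+d\mathbf B^i-\mathbf 1\,dm^i,\qquad Z_0=0.$$
Use variation of constants, (16), Young's inequality and the Itô isometry. They show that $Z$ is the sum of $\int_0^te^{-(t-u)\mathbf A}d\mathbf B^i_u$, which has bounded variance, and a process whose squared norm on $[0,\tau]$ is at most $CD_i(\tau)$. Since $g^i=Z^1-Z^0$ and $\alpha^i=-(KZ)^0$, we get
$$\int_t^\tau n_i(u)\,du\le C\big(\tau-t+D_i(\tau)\big),\qquad t\le\tau.\tag{22}$$

Let $\ell\ge1$, assume $T\ge2\ell$, and put $t_*=T-\ell$. Write $\langle\cdot\rangle$ for the average over $\tau\in[T-2\ell,T]$, and set
$$L_i=\langle\tilde\Lambda_i\rangle,\qquad S_i=\langle D_i\rangle+R_i(t_*).$$
Since $D_i$ increases and $R_i$ decreases, we have $D_i(t_*)\le2S_i$, and the average of the left side of (21) is at least $(1-s)S_i/2$. Using (22) before $t_*$ and the definition of $R_i$ after $t_*$, we find $\langle n_i\rangle\le C+CS_i/\ell$, with $C$ independent of $\ell$.

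Fix $\ell=\ell(r,c)$ large enough to absorb this last term. Then there are positive constants $c_1,C_1$ such that
$$c_1S_i\le L_i-L_{i-1}+C_1,\qquad i<N.\tag{23}$$
For $T<2\ell$, estimate (11) already follows from (4). So we keep the assumption $T\ge2\ell$.

*Step 3: $S$ controls $L$.* We claim that
$$|L_i|+\|\delta^i\|_T^2\le C\exp\big(C(S_i+S_{i+r})\big),\qquad i<N-r.\tag{24}$$
Lemma 5 bounds $\|\delta^i\|_{t_*}^2$ by the right side. By (14), $\mathbb E|\delta^i_\tau-\delta^i_t|^2\le CD_i(\tau)$ for $T-2\ell\le t\le t_*\le\tau\le T$. Integrating in $t$ and $\tau$ gives
$$\|\delta^i\|_T^2\le C\big(\|\delta^i\|_{t_*}^2+S_i\big).$$
Next, (13), (16) and (20) give
$$\Lambda_i(\tau)+\mathbb E|\mathbf X^i_\tau|^2\le C\big(1+\|\delta^i\|_T^2+D_i(\tau)\big).$$
This bounds every part of $L_i$ except the one coming from the atom of $\nu$. For that part, use
$$c\,\mathbb E|X^{i+1}_T|^2\le2c\,\mathbb E|X^i_T|^2+2R_i(t_*),\qquad\mathbb E|X^i_T|^2\le C\big(1+\mathbb E|X^i_{t_*}|^2+R_i(t_*)\big).$$
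This proves (24).

*Step 4: from a typical player to every player.* Call $i<N-r$ *good* if $S_i+S_{i+r}\le2(C_1+1)/c_1$. By (24), $|L_i|\le C$ at good indices.

Suppose that $i_1<i_2<N$ and that no good index lies strictly between them. Summing (23) gives
$$(C_1+1)(i_2-i_1-r)\le c_1\sum_{i_1<i\le i_2}S_i\le L_{i_2}-L_{i_1}+C_1(i_2-i_1).\tag{25}$$
In particular, $i_2-i_1\le L_{i_2}-L_{i_1}+C$. We apply this three times.

* For fixed $T$, the sequence $L_i$ is bounded by (4). So there are good indices arbitrarily far to the left.
* Let $i_*$ be the largest good index. Since $L_{N-1}\le C(1+T)^2$, we have $N-i_*\le C(1+T)^2$.
* Consecutive good indices are at most $C$ apart. By (25), the sum of the $S_i$ between them is at most $C$.

Thus $S_i\le C$ for every $i\le i_*$. By (24), $\|\delta^i\|_T^2\le C$ for every $i\le i_*-r$. ∎

*Proof of (12).* The difference $X-Y$ solves $\frac d{dt}(X-Y)=-K(X-Y)+\delta$, with initial value $-Y_0$. Choose $z>1$ such that $\lambda:=1-\sum_{j\le r}w_jz^j>0$. Generating functions give $0\le(e^{-tK})_{i,i+j}\le z^{-j}e^{-\lambda t}$. Therefore
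$$\sup_{t\le T}\big(\mathbb E|X^i_t-Y^i_t|^2\big)^{1/2}+\|X^i-Y^i\|_T\le C+C\sum_{j\ge0}z^{-j}\|\delta^{i+j}\|_T.$$
We have proved that $\|\delta^{i+j}\|_T\le C$ when $i+j$ is far enough from $N$. For the other indices, (4) gives the bound $Ce^{CT}$ if $M=1$, and $C(1+T)$ if $M\ge2$. After enlarging the constant in the distance condition, the factor $z^{-j}$ absorbs these bounds.

This proves (12). The statements on the variance follow because $\operatorname{Var}(Y^v_t)=V$. The proof of Theorem 1 is complete. ∎

### 3.5 Discussion about the Solution

**Corollary 1** (nearest-neighbor observation). *For $r=1$, the weight $k_1$ is the unique root in $(\frac12,1)$ of $k^4=M(2k-1)$, and $V=k_1/(2-2k_1)$. On the chain, the dynamics (9) selected in Theorem 1 is the centered stationary solution of (1) with*
$$u^3+u^2+u=1,\qquad u=0.5436\ldots,\qquad V=0.5957\ldots$$

*Proof.* Put $b=\sqrt{1-w_1^2}\in(0,1)$. The probability $H(2,1)$ is the smaller root of $x=\frac{w_1}2(1+x^2)$, namely $(1-b)/w_1$. Since $H(2,1)=w_1\mathcal G(2,2)$, Lemma 1(ii) gives $w_2=w_1H(2,1)=1-b$.

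The first equation of (5) now reads $w_1(1+b)=\rho$. So $k_1=1/(1+b)\in(\frac12,1)$, and eliminating $b$ gives $k_1^4=M(2k_1-1)$. By convexity, this equation has only one root in that interval. Formula (10) gives $V=1/(2b)$. Finally, $k^4-2k+1=(k-1)(k^3+k^2+k-1)$. ∎

**Remark 1.** On the chain, the other root $k=1$ corresponds to the pure directed chain of [4], whose variance is unbounded. Theorem 1 shows that the finite game does not select it. The mean-field term in (1) arises from forecasting: a player expects her neighbor to be pulled toward hidden players, who are on average closer to the common mean.

**Corollary 2** (Catalan limit). *Let $M=1$ and $r\to\infty$. Then $\sum_{j\le r}|k_j-q_j|=O(r^{-1/2})$, the weight $1-s$ placed on the mean is of exact order $r^{-1/2}$, and $V\to1/\sqrt2$.*

*Proof.* By Lemma 1(i), the numbers $\sum_{j\le r}|k_j-q_j|$ and $1-s\ge c_0r^{-1/2}$ add up to $\sum_{j>r}q_j=O(r^{-1/2})$. This proves the first two statements. It also shows that, for absolute constants $c_2,c_3>0$,
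$$1-\sum_{j\le r}w_j\cos j\lambda\ \ge\ c_2\sum_{j\ge1}q_j(1-\cos j\lambda)=c_2\operatorname{Re}\sqrt{1-e^{\mathrm i\lambda}}\ \ge\ c_3|\lambda|^{1/2}.$$
By dominated convergence, (10) tends to the stationary variance of the Catalan dynamics. That variance is $1/\sqrt2$ by [5, Proposition 4]. ∎

## 4 Conclusion

We studied the linear-quadratic games of [6] on the random directed chain and on regular trees, with zero initial states, unobserved links, and observation limited to $r$ generations. Far from the last generation, the unique Nash equilibrium stays within a bounded total error of a memoryless feedback, whose weights solve (5). On the chain, these equilibria connect the directed chain equation of [4] at $r=1$ to the Catalan dynamics of [5, 6] as $r\to\infty$.

We do not claim that the distance $C(1+T)^2$ in Theorem 1 is optimal. The proof does not cover non-Gaussian initial states or observed links. It also does not cover the two-sided chain, where a player can influence the paths that she observes.

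## A Appendix

### A.1 Proof of Lemma 1

*Reduction to $r$ unknowns.* Let $\kappa=(w_1,\dots,w_r)$ be nonnegative with sum $s<1$. The equations (5) with $j>r$ are linear in $(w_l)_{l>r}$, with source $\mu$. Their minimal nonnegative solution is $w_l=\sum_{l'>r}\mu_{l'}\mathcal G(l',l)$.

By decomposing at the last step of the walk, $H(l',j)=\sum_{r<l\le r+j}\mathcal G(l',l)w_{l-j}$. So the remaining equations read $\kappa=\Phi(\kappa)$, where
$$2\Phi_j(\kappa)=\rho\,\mathbf 1_{j=1}+\mu_j+\sum_{l>r}\mu_lH(l,j),\qquad1\le j\le r.$$
Each $\Phi_j$ is a power series in $\kappa$ with nonnegative coefficients.

Start from $\kappa_j=\rho^jq_j$. By the Catalan recurrence, the iterates of $\Phi$ increase. Every nonnegative solution of (5) dominates the starting point, by induction on $j$, and hence dominates all the iterates. It therefore suffices to find $\omega>0$ such that $s\le1-\omega$ along the iteration.

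*The bound on $s$.* With $H(l)=\sum_jH(l,j)$, we have
$$2\sum_j\Phi_j(\kappa)=\rho+s^2-\sum_{l>r}\mu_l\big(1-H(l)\big).\tag{26}$$
If $\rho<1$, the choice $\omega=\sqrt{1-\rho}$ works, since $\rho+(1-\omega)^2=2(1-\omega)$.

If $\rho=1$, take $\omega=c_0r^{-1/2}$, with $c_0\le1$ so small that the starting point satisfies the bound. Suppose that $\kappa_j\ge q_j$ for all $j\le r$ and $s\le1-\omega$. Then
$$\sum_{j\le r}j^2\kappa_j\le\sum_{j\le r}j^2q_j+r^2\sum_{j>r}q_j\le C_0r^{3/2}$$
for an absolute constant $C_0\ge1$. Put $\lambda=\sqrt{c_0/C_0}\,/r$. Since $\cosh x\le1+x^2$ for $|x|\le1$, we get $\sum_j\kappa_j\cosh(\lambda j)\le1$. So $x\mapsto e^{-\lambda x}$ is superharmonic for the killed walk, and $H(l)\le e^{-\lambda(l-r)}$.

The last sum in (26) is therefore at least
$$\Big(\sum_{3r/4\le j\le r}q_j\Big)^2\big(1-e^{-\lambda r/2}\big)\ge c_4\frac{\sqrt{c_0}}r,$$
where $c_4>0$ is absolute. For small $c_0$ this exceeds $\omega^2=c_0^2/r$. Then (26) gives $\sum_j\Phi_j(\kappa)\le1-\omega$. This proves existence, (i), and the formula in (ii).

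*Tails.* The sequence $w$ is summable because the walk is killed at each step with probability $1-s$. For $l>r$, summing (5) over $j\ge l$ gives
$$2(1-s)\bar w_l\le\sum_{m=1}^rw_{l-m}.$$
Also, (5) gives $2w_{j+1}\ge w_1w_j>0$ for $j\ge1$, so $w_{l-m}\le Cw_l$. This proves $\bar w_l\le Cw_l$ for $l>r$. For $l\le r$ the bound holds because $w_l>0$.

*Identity (7).* Comparing the coefficients of $x^j$ on the two sides gives exactly (5) for $j\ge1$. For $j\le0$, both coefficients vanish. With $x\equiv1$, (7) reads $(1-s)^2-(1-\rho)=2\gamma(1-s)$, which is (8). ∎

### A.2 Proof of Lemma 5

Take $i=0$, and write $m=m^0$. Let $X'=(X^{r+1},\dots,X^{2r})$ be the first $r$ states hidden from player $0$. By (13) for player $r$,
$$dX'=(-AX'+\theta^r)\,dt+dB^r.$$
Define the errors
$$E^j=\delta^j-\delta^0\quad(0\le j\le r),\qquad E'=\theta^r-mA\mathbf 1.$$
Let $E$ be the vector of all of them, and put $\epsilon(t)=\mathbb E|E_t|^2$. By (16) for player $r$ and the definition of $D_0$,
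$$\int_0^\tau\epsilon(t)\,dt\le C\big(D_0(\tau)+D_r(\tau)\big).\tag{27}$$

Fix $t\le\tau$, and let $\chi$ be the first coordinate of $\theta^r_t$. It is independent of $W^0,\dots,W^r$, and
$$\chi=(A\mathbf 1)^1\,m_t+(E'_t)^1,\qquad(A\mathbf 1)^1\ge1-s.\tag{28}$$

*A variable that player $0$ cannot see.* We look for
$$\Xi=\chi-\sum_{j=0}^r\int_0^tf_j(u)\,dW^j_u,\qquad\text{with}\qquad f_j(u)=\mathbb E[\Xi\,\alpha^j_u].$$
Each $\alpha^j_u$ is a Wiener integral over $[0,u]$. So this is a linear Volterra system for the deterministic function $f$, with a square-integrable kernel, and it has a solution in $L^2[0,t]$.

By construction, $\mathbb E[\Xi X^j_u]=0$ for $0\le j\le r$ and $u\le t$. All the variables are jointly Gaussian, so $\Xi$ is independent of $\mathcal F^0_t$. In particular,
$$\mathbb E[\Xi\,m_u]=0,\qquad u\le t.\tag{29}$$

*The size of $\Xi$.* Let $\int_0^th\cdot dB^r$ be the orthogonal projection of $\chi$ on the Wiener integrals of $B^r$. Then $\int_0^t|h|^2\le\mathbb E\chi^2$. Put $y(u)=\mathbb E[\Xi X'_u]$, with coordinates $y^{r+1},\dots,y^{2r}$. Using (29) and $\alpha^j=\delta^j-(KX)^j$, we find $y(0)=0$ and
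$$\dot y(u)=-Ay(u)+h(u)+\mathbb E[\Xi E'_u],\qquad f_j(u)=\mathbb E[\Xi E^j_u]+\sum_{l=r+1}^{r+j}w_{l-j}\,y^l(u).$$

Let $\Gamma(u)=\mathbb E\chi^2+\int_0^u|f|^2$. Noise increments after time $u$ are independent of $E_u$, so $|\mathbb E[\Xi E_u]|^2\le\Gamma(u)\epsilon(u)$. Since $e^{-uA}$ decays exponentially, the last display gives
$$\Gamma(u)\le C\,\mathbb E\chi^2+C\int_0^u\Gamma(u')\epsilon(u')\,du'.$$
By Gronwall's lemma,
$$\mathbb E\Xi^2=\Gamma(t)\le Ce^{C\int_0^\tau\epsilon}\,\mathbb E\chi^2.$$

*Conclusion.* By (28) and (29),
$$\mathbb E\chi^2=\mathbb E[\chi\,\Xi]=\mathbb E\big[(E'_t)^1\,\Xi\big]\le\big(\epsilon(t)\,\mathbb E\Xi^2\big)^{1/2}.$$
Hence $\mathbb E\chi^2\le Ce^{C\int_0^\tau\epsilon}\epsilon(t)$. By (28), the same bound holds for $\mathbb Em_t^2$. Integrating over $t\le\tau$ and using (27) proves the lemma. ∎
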